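# The cost of closing the gaps of a Pareto front in nonconvex biobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that approximate Pareto fronts try to make their points critical, to reach the extreme points, and to leave no large gaps. We study the cost of guaranteeing the three properties together. We consider two objectives with bounded derivatives of orders $2$ and $p+1$, each satisfying the Polyak–Łojasiewicz inequality. The goal is a nondominated list of $\epsilon$-critical points that comes within $\delta$ of both individual minima and has no gap larger than $\delta$. For small $\delta\ge\epsilon^{(p+1)/p}$, we construct high-dimensional problems on which every algorithm, even a randomized one using derivatives of all orders, needs $\Omega(\epsilon^{-(p+1)/p}\delta^{-1/2})$ evaluations. We also give a deterministic algorithm that needs $O(\epsilon^{-(p+1)/p}\delta^{-1/2}+\delta^{-2})$ evaluations in any dimension. The bounds match when $\epsilon^{(p+1)/p}\le\delta^{3/2}$, which for $p=1,2$ includes every $\epsilon\le\delta$. The lower bound comes from a parity obstruction, and the upper bound from an amortized analysis of warm starts.

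**Keywords** Multiobjective optimization · Pareto front · Spread metrics · Evaluation complexity · Lower bounds

## 1 Introduction

An approximation to a Pareto front is useful when its points are nearly critical and display the trade-offs without large gaps. The trust-region algorithm MOTR of Mohammadi and Custódio [12] is organized around these requirements. It keeps a list of nondominated points, extends the list by minimizing each objective, and solves scalarization problems at the largest gaps. Its convergence theorem [12, Theorem 3.1] concerns criticality along linked sequences. The size of the largest gap, measured by the spread metric $\Gamma$, is assessed only numerically. It is natural to ask how strong a guarantee on both quantities can be, for MOTR or for any other method.

The cost of a single $\epsilon$-critical point is well understood. It is $O(\epsilon^{-2})$ with Lipschitz gradients [9] and $O(\epsilon^{-(p+1)/p})$ with Lipschitz derivatives of order $p$ [3], as for one objective [2]. Sampaio [16] obtained an $\Omega(\epsilon^{-2})$ lower bound by lifting the functions of Carmon, Duchi, Hinder, and Sidford [4]. In those problems one critical point immediately yields a whole front of them, so closing the gaps has no additional cost.

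For algorithms that keep a list, upper bounds whose exponent grows with the number $q$ of objectives were proved in [5, 6, 11]. For instance, the method of [5] makes all its points $\epsilon$-critical in $O(\epsilon^{-q(p+1)/p})$ iterations. These bounds apply to general nonconvex problems, but do not prescribe the size of the gaps. Evenly spaced points are the goal of adaptive scalarization [7]. The guarantees for tracing a front in [1, 10] rely on strong convexity or on a contracting inner solver. We are not aware of a published lower bound that charges for the gaps in a list of critical points.

In this work, we prescribe a criticality tolerance $\epsilon$ and a gap size $\delta$. Some assumption is needed, since Pareto fronts can be disconnected. We consider two smooth objectives, each satisfying the Polyak–Łojasiewicz inequality [14]. Each objective can then be minimized at logarithmic cost, so the difficulty lies between the extreme points, where the scalarization problems may have many local minimizers. We prove that, for small $\delta$ and $\epsilon^{(p+1)/p}\le\delta^{3/2}$, the worst-case number of evaluations over all dimensions is

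$$\Theta\big(\epsilon^{-(p+1)/p}\,\delta^{-1/2}\big).$$

The list has in general of the order of $1/\delta$ points, so its cost is that of one nonconvex minimization times the square root of its length. On the hard problems, exactly critical points covering everything but one short gap are known in advance. The whole cost goes into closing that gap.

Section 2 states the problem and describes an algorithm, which is analyzed in Sect. 3. The lower bound is proved in Sect. 4, independently of that analysis. Section 5 draws the consequences for MOTR and lists what remains open.

## 2 Algorithm description

We consider the minimization of $F=(f_1,f_2)$ over $\mathbb R^n$. Fix an integer $p\ge1$ and constants $\kappa\ge1$ and $\mu\in(0,1]$. Norms are Euclidean, or induced by the Euclidean norm.

**Assumption 2.1** For $i=1,2$, the function $f_i$ is of class $C^{p+1}$, its infimum $f_i^*$ satisfies $f_i(0)-f_i^*\le1$, and, for all $x$,

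$$\|\nabla^2f_i(x)\|\le\kappa,\qquad \|\nabla^{p+1}f_i(x)\|\le\kappa,\qquad \|\nabla f_i(x)\|^2\ge\mu\,(f_i(x)-f_i^*).$$

As in [12], criticality is measured by the function of Fliege and Svaiter [8],

$$\omega(x)=-\min_{\|d\|\le1}\max_{i}\nabla f_i(x)^\top d=\min_{\theta\in[0,1]}\|\theta\nabla f_1(x)+(1-\theta)\nabla f_2(x)\|.$$

**Definition 2.1** Let $\epsilon,\delta\in(0,1]$. A nonempty finite list of points is an *$(\epsilon,\delta)$-front* if:

1. every entry $z$ is $\epsilon$-critical, that is, $\omega(z)\le\epsilon$;
2. whenever $z'$ immediately follows $z$,
$$0<f_1(z')-f_1(z)\le\delta\quad\text{and}\quad 0<f_2(z)-f_2(z')\le\delta;$$
3. the first entry satisfies $f_1\le f_1^*+\delta$, and the last satisfies $f_2\le f_2^*+\delta$.

The second condition says that the entries are mutually nondominated and that the gaps between them, measured as in $\Gamma$, are at most $\delta$. Global Pareto optimality is not required.

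An *evaluation* returns $F$ and its derivatives up to order $p$ at one point. We count only evaluations, and assume that $\kappa$ and $\mu$ are known.

Set $\tau=\delta/4$. Let $\lambda$ be the largest number such that

$$\bar\epsilon:=3\kappa\lambda^p\le\min\{\epsilon,\sqrt{\mu\delta}/4\}\qquad\text{and}\qquad\kappa\lambda^{p+1}\le\tau/2.\tag{1}$$

Define $g(x)=\max_i\|\nabla f_i(x)\|$ and $\rho(x)=(f_1(x)-f_2(x))/2$.

Algorithm 1 walks along a grid of values of $\rho$ and steps back whenever a new point makes the previous one obsolete. It keeps a list $L$, whose entries have consecutive indexes, and an archive $A$ for warm starts. The work is divided into cycles, and a new cycle begins when the scale of the gradients has halved. Within a cycle, $x$ is called *$i$-extreme* if $f_i(x)\le f_i(a^i)+\delta/2$, where $a^i$ is computed in Step 1.

**Algorithm 1. Sweep with backtracking**

Obtain $x^0$ by the extreme point step for $f_1$, started at the origin.

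1. **Start of a cycle.** Set $\sigma=g(x^0)$. If $\sigma^2\le\mu\delta$, return the list $(x^0)$. Otherwise, for $i=1,2$, obtain $a^i$ by the extreme point step for $f_i$, started at $x^0$. If $g(a^i)<\sigma/2$ for some $i$, set $x^0=a^i$ and repeat Step 1. Otherwise set $A=\{a^1,a^2\}$, $z^0=a^1$, $L=(z^0)$, and $r_j=\rho(a^1)+j\tau$ for $j\ge0$.

2. **New point.** Let $z^j$ be the last entry of $L$. If it is 2-extreme, return $L$. Otherwise obtain $x$ by the scalarization step with parameter $r_{j+1}$. If $g(x)<\sigma/2$, set $x^0=x$ and go to Step 1. Otherwise add $x$ to $A$.

3. **List update.** Apply the first of the following rules that is applicable, and go to Step 2.
   - (a) If $x$ is 1-extreme, set $z^{j+1}=x$ and $L=(z^{j+1})$.
   - (b) If $f_1(x)\le f_1(z^j)$, delete $z^j$ from $L$.
   - (c) Append $z^{j+1}=x$ to $L$.

### 2.1 Extreme point step

The extreme point step for $f_i$ repeats $x\leftarrow x-\nabla f_i(x)/\kappa$ until $\|\nabla f_i(x)\|\le\bar\epsilon$.

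### 2.2 Scalarization step

We use the scalarization of Pascoletti and Serafini [13] in the form

$$\psi_r(x)=\max\{f_1(x)-r,\ f_2(x)+r\}=\tfrac12\big(f_1(x)+f_2(x)\big)+|\rho(x)-r|.$$

Each archived point $x$ predicts an attainable value of $\psi_r$, namely

$$V_x(r)=\min_d\Big[\max\big\{f_1(x)+\nabla f_1(x)^\top d-r,\ f_2(x)+\nabla f_2(x)^\top d+r\big\}+\frac\kappa2\|d\|^2\Big].\tag{2}$$

The minimizer $d$ satisfies $\psi_r(x+d)\le V_x(r)\le\psi_r(x)$. Put $V(r)=\min_{x\in A}V_x(r)$. The scalarization step starts from the best prediction and takes regularized Taylor steps, in the manner of [2, 3].

**Algorithm 2. Scalarization step with parameter $r$**

1. Choose $x\in A$ attaining $V(r)$, and replace $x$ by $x+d$, where $d$ solves (2).
2. Let $m_i(d)$ be the Taylor polynomial of degree $p$ of $f_i$ at $x$. Compute a minimizer $d$ of
$$\max\{m_1(d)-r,\ m_2(d)+r\}+\frac{2\kappa}{(p+1)!}\|d\|^{p+1}.$$
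3. Replace $x$ by $x+d$. If $\|d\|\le\lambda$, return $x$. Otherwise go to Step 2.

## 3 Convergence analysis

Assumption 2.1 holds throughout this section. The letters $C$ and $c$ denote positive constants that depend only on $p,\kappa,\mu$ and may change from line to line.

Adding constants to the objectives does not change the points generated, so we take $f_1^*=f_2^*=0$. Then

$$\mu f_i\le\|\nabla f_i\|^2\le2\kappa f_i,\qquad V(r)\ge|r|,\qquad \psi_r\ge|r|.\tag{3}$$

By (1), $\|\nabla f_i\|\le\bar\epsilon$ implies $f_i\le\delta/16$. Hence $i$-extreme points have $f_i\le\delta$, and all other points have $f_i>\delta/2$.

The first lemma describes one scalarization step.

**Lemma 3.1** *Algorithm 2 returns a point $x$ with $\omega(x)\le\bar\epsilon$ and $\psi_r(x)\le V(r)$, using at most $2+C\lambda^{-(p+1)}(V(r)-\psi_r(x))$ evaluations. Moreover,*

$$f_1(x)>\delta/16\ \Rightarrow\ \rho(x)\le r+\tau/2,\qquad f_2(x)>\delta/16\ \Rightarrow\ \rho(x)\ge r-\tau/2.\tag{4}$$

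*Proof* Taylor's theorem gives

$$|f_i(x+d)-m_i(d)|\le\frac{\kappa\|d\|^{p+1}}{(p+1)!},\qquad\|\nabla f_i(x+d)-\nabla m_i(d)\|\le\frac{\kappa\|d\|^p}{p!}.$$

Comparison with $d=0$ shows that each step decreases $\psi_r$ by at least $\kappa\|d\|^{p+1}/(p+1)!$. This proves the bounds on $\psi_r$ and on the number of evaluations.

At the last step, optimality provides convex weights $\theta_i$, supported on the terms attaining the maximum, with $\|\sum_i\theta_i\nabla m_i(d)\|=2\kappa\|d\|^p/p!$. At the returned point, therefore, $\|\sum_i\theta_i\nabla f_i\|\le3\kappa\lambda^p=\bar\epsilon$.

If $\rho>r+\tau/2$ at this point, then (1) gives $m_1(d)-r>m_2(d)+r$. Thus $\theta_1=1$, so $\|\nabla f_1\|\le\bar\epsilon$ and $f_1\le\delta/16$. The other implication is symmetric. □

**Lemma 3.2** *The list $L$ is never empty, and any list returned by Algorithm 1 is an $(\epsilon,\delta)$-front.*

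*Proof* The points $x^0$, $a^i$, and $z^j$ are all $\bar\epsilon$-critical. A point returned in Step 1 has $f_1,f_2\le\delta$, by (3).

The first entry of $L$ is always 1-extreme. Rule (b) never deletes it, because in that rule $x$ is not 1-extreme and $f_1(x)\le f_1(z^j)$. It remains to check the second condition of Definition 2.1 when rule (c) appends $x$ after $z=z^j$.

With $r=r_{j+1}$, we have

$$f_1(z)-r<f_1(x)-r\le\psi_r(x)\le V_z(r)\le\psi_r(z).$$

Hence $\psi_r(z)=f_2(z)+r>f_1(z)-r$. Since $z$ is not 2-extreme, $\nabla f_2(z)\ne0$, and a short step along $-\nabla f_2(z)$ in (2) gives $V_z(r)<f_2(z)+r$. It follows that $f_2(x)<f_2(z)$.

Both gaps are thus positive. By (4), or by $\rho(z^0)=r_0$ when $j=0$, their sum is $2(\rho(x)-\rho(z))\le4\tau=\delta$. □

We now fix a cycle with $\sigma^2>\mu\delta$ and bound the region that it visits.

**Lemma 3.3** *There is $R=C\sigma^2$ such that $f_l(a^i)\le R$ for $i,l=1,2$, and every parameter used in Step 2 lies in $[-R,R]$. Every point obtained in Step 2 satisfies $\psi_r(x)\le2R$ and $g(x)\le C\sigma$.*

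*Proof* Both objectives are at most $\sigma^2/\mu$ at $x^0$. A gradient step for $f_i$ multiplies $f_i$ by at most $1-\mu/(2\kappa)$ and has length at most $\sqrt{2f_i/\kappa}$. Thus $\|a^i-x^0\|\le C\sigma$ and $f_l(a^i)\le C\sigma^2$. Since $\tau\le C\sigma^2$, we may take $R\ge\tau+\max_{i,l}f_l(a^i)$.

If $j\ge1$ and $r_j\ge\rho(a^2)$, then

$$f_2(z^j)+r_j\le\psi_{r_j}(z^j)\le\psi_{r_j}(a^2)=f_2(a^2)+r_j,$$

so $z^j$ is 2-extreme. All parameters used therefore lie between $\rho(a^1)$ and $\max_i\rho(a^i)+\tau$.

Finally, $\psi_r(x)\le\psi_r(a^1)\le2R$. This gives $f_i(x)\le3R$, and (3) bounds $g(x)$. □

**Lemma 3.4** *The cycle performs at most $C\sigma^4/\tau^2$ scalarization steps.*

*Proof* Suppose that $x$ causes the deletion of $z=z^j$. Put $r=r_j$ and $u=\psi_r(z)+r$, so that

$$\delta/2<f_1(x)\le f_1(z)\le u\le3R.$$

We claim that

$$f_2(x)+r\le\psi_r(z)-\tau.\tag{5}$$

If $f_2(x)\le\delta/16$, this follows from $f_2(z)>\delta/2$. Otherwise (4), applied with parameter $r+\tau$, gives $\rho(x)\ge r+\tau/2$. Then $f_2(x)+r\le f_1(x)-r-\tau$, which again implies (5).

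In (2), take $d=-t\nabla f_1(x)/\|\nabla f_1(x)\|$ with $t=c\tau/\sigma$. Since $\sigma^2>4\mu\tau$, a sufficiently small $c$ ensures that

$$\kappa t\le\sqrt{\mu\delta/2}\le\|\nabla f_1(x)\|,\qquad t\,g(x)+\kappa t^2/2\le\tau/2.$$

Together with (3) and (5), this gives

$$0\le V_x(r)+r\le\max\Big\{f_1(x)-\frac t2\sqrt{\mu f_1(x)},\ u-\frac\tau2\Big\}.$$

The inequality $\sqrt{a-b}\le\sqrt a-b/(2\sqrt a)$ now yields $\sqrt{V_x(r)+r}\le\sqrt u-c\tau/\sigma$.

The point $x$ stays in the archive. Hence each deletion at index $j$ lowers $\sqrt{\psi_{r_j}(z^j)+r_j}$ by at least $c\tau/\sigma$ for all later entries with that index. There are thus at most $C\sigma^2/\tau$ deletions at each of at most $C\sigma^2/\tau$ indexes. A deletion lowers the last index of $L$ by one and every other update raises it by one, which proves the result. □

It remains to bound the total decrease achieved within the scalarization steps. Treating each grid value separately would give order $1/\delta$. The next lemma does better, because consecutive parameters are close. It uses circumscribed polygons with equally spaced slopes, a classical device for approximating convex functions (see [15]).

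**Lemma 3.5** *Let $W_1\ge W_2\ge\dots\ge W_{M+1}\ge W_1-1$ be concave and $\Lambda$-Lipschitz on $[-1,1]$, with $\Lambda\ge1$. Let $t_1,\dots,t_M\in[-1,1]$ and $S=\sum_{k<M}|t_{k+1}-t_k|$. Then*

$$\sum_{k=1}^M\big(W_k(t_k)-W_{k+1}(t_k)\big)\le6\sqrt{\Lambda(2+S)}.$$

*Proof* Let $J$ be a positive integer, $\eta=\Lambda/J$, and $Z=\{j\eta:j\in\mathbb Z,\ |j|\le J\}$. Define

$$W_k^*(\zeta)=\max_{|t|\le1}\big(W_k(t)-\zeta t\big),\qquad \overline W_k(t)=\min_{\zeta\in Z}\big(W_k^*(\zeta)+\zeta t\big),\qquad e_k=\overline W_k-W_k\ge0.$$

Let $t$ be an interior point where $W_k$ and $\overline W_k$ are differentiable. The convex function $\zeta\mapsto W_k^*(\zeta)+\zeta t$ is minimized at $W_k'(t)$. Its minimum over $Z$ is therefore attained at some $\zeta$ within $\eta$ of $W_k'(t)$. The corresponding affine function touches $\overline W_k$ from above at $t$, so $\overline W_k'(t)=\zeta$.

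Hence $e_k$ is $\eta$-Lipschitz. It vanishes at a maximizer of $W_k$, so $e_k\le2\eta$. Consequently,

$$\sum_{k=1}^M(e_{k+1}-e_k)(t_k)=e_{M+1}(t_M)-e_1(t_1)+\sum_{k=2}^M\big(e_k(t_{k-1})-e_k(t_k)\big)\le\eta(2+S).$$

Each sequence $W_k^*(\zeta)$ is nonincreasing in $k$ and decreases by at most one in total. Thus

$$\sum_{k=1}^M(\overline W_k-\overline W_{k+1})(t_k)\le\sum_{\zeta\in Z}\sum_{k=1}^M\big(W_k^*(\zeta)-W_{k+1}^*(\zeta)\big)\le2J+1.$$

Add the two estimates and take $J=\lceil\sqrt{\Lambda(2+S)}\rceil$. □

These lemmas combine into the upper bound.

**Theorem 3.1** *Let Assumption 2.1 hold and let $\epsilon,\delta\in(0,1]$. Algorithm 1 returns an $(\epsilon,\delta)$-front after at most*

$$C\big(\epsilon^{-(p+1)/p}\delta^{-1/2}+\delta^{-2}\big)$$

*evaluations, where $C$ depends only on $p$, $\kappa$, and $\mu$.*

*Proof* Consider a cycle that reaches Step 2. Every $x\in A$ has $g(x)\ge\sigma/2$ and $\omega(x)\le\bar\epsilon<\sigma/4$. The segment joining its two gradients therefore has length at least $\sigma/4$, so $v=\nabla\rho(x)$ satisfies $\|v\|\ge\sigma/8$.

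The maximum in (2) is an affine function of $d$ plus $|\rho(x)+v^\top d-r|$. Substitute $d=d'+rv/\|v\|^2$. For fixed $d'$, the expression minimized in (2) becomes $\kappa r^2/(2\|v\|^2)$ plus an affine function of $r$. It follows that $V(r)-Kr^2/2$ is concave for $K=64\kappa/\sigma^2$. Also, $V$ is 1-Lipschitz and $|r|\le V(r)\le R+|r|$.

Suppose that $M$ scalarization steps add a point to the archive. Let $Rt_k$ be the parameter of the $k$th of them, and let $V^k$ and $V^{k+1}$ be the function $V$ before and after it. The returned point $x$ satisfies $\psi_{Rt_k}(x)\ge V^{k+1}(Rt_k)$.

Consecutive parameters differ by exactly $\tau$, so Lemma 3.4 gives $S\le M\tau/R\le C\sigma^2/\tau$. Apply Lemma 3.5 to

$$W_k(t)=\frac1R\Big(V^k(Rt)-\frac K2R^2t^2\Big),\qquad\Lambda=1+KR\le C.$$

We obtain

$$\sum_{k=1}^M\big(V^k(Rt_k)-V^{k+1}(Rt_k)\big)\le C\sigma^3\delta^{-1/2}.$$

There may be one more scalarization step, which ends the cycle. For it, $V(r)-\psi_r(x)\le R\le C\sigma^3\delta^{-1/2}$. By Lemmas 3.1 and 3.4, the scalarization steps of the cycle use at most

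$$C\big(\sigma^4\delta^{-2}+\sigma^3\delta^{-1/2}\lambda^{-(p+1)}\big)\tag{6}$$

evaluations.

The path length estimate in Lemma 3.3, applied from the origin, shows that $\sigma\le C$ in the first cycle. Since $\sigma$ at least halves between cycles, the bounds (6) sum to at most $C(\delta^{-2}+\delta^{-1/2}\lambda^{-(p+1)})$.

There are at most $C\log(2/\delta)$ cycles, and each extreme point step uses at most $C\log(2/\bar\epsilon)$ evaluations. Their cost is absorbed in the previous bound. Finally, (1) gives $\lambda^{-(p+1)}\le C(\epsilon^{-(p+1)/p}+\delta^{-1})$, and Lemma 3.2 shows that the output is correct. □

## 4 Worst-case problems

The hard problems have two ingredients. The first is a stack of about $1/\delta$ layers, of thickness proportional to $\delta$, which are removed as a clock variable advances. Until the last layer is reached, an even number of layers remains at the critical points on the left of the front, and an odd number at those on the right. A list with small gaps cannot join the two sides, so it must contain a point whose clock is near the end. The second ingredient is a chain of hidden vectors that makes such critical points expensive to find.

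Apart from Assumption 2.1, Definition 2.1, and $\omega$, the notation of this section is independent of the previous ones. Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Put

$$c_0=\min\{\chi'(a):1/20\le\chi(a)\le19/20\}>0,\qquad c_1=\max\chi'.$$

### 4.1 A parity obstruction

Let $b(u)=\chi(5u+1/2)-1/2$. Thus $b(u)=1/2$ for $u\ge1/10$ and $b(u)=-1/2$ for $u\le-1/10$. For an even integer $N\ge2$ and $\ell\in(0,1/2]$, define

$$t_k(u)=k+(-1)^kb(u),\qquad H(u,t)=\sum_{k\in\mathbb Z,\ k\le N}\chi\Big(\frac{t_k(u)-t}{\ell}\Big).$$

Layer $k$ disappears at position $u$ at time $t_k(u)$, and consecutive layers are removed in opposite directions.

The sum is locally finite. Since $t_k\le t_{k+1}$ and $t_{k+2}=t_k+2$, at most two terms have their argument in $[0,1]$. Hence the derivatives of $H$ of order $j\ge1$ are $O(\ell^{-j})$, uniformly in $N$. In particular, $|\partial_uH|\le10c_1^2/\ell$. Note also that $H\ge0$ and $H(0,0)\le N+1$.

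**Lemma 4.1** *If $|\partial_tH(u,t)|<c_0/\ell$, then $H(u,t)$ is within $1/10$ of an integer $I$. If also $t\le N-1$, then $I$ is odd when $u\ge1/10$ and even when $u\le-1/10$.*

*Proof* All terms are nonincreasing in $t$, so the hypothesis forces each of them to lie within $1/20$ of $0$ or $1$. At most two are not integers. We can therefore take $I$ to be the number of terms larger than $1/2$.

If $u\le-1/10$, then $t_k=t_{k+1}$ for every odd $k$. All terms come in equal pairs, so $I$ is even.

If $u\ge1/10$, then $t_k=t_{k+1}$ for every even $k$. Only the term $k=N$ is unpaired, and it equals $1$ when $t\le N-1$. So $I$ is odd. □

### 4.2 A chain driven by a clock

Chains that reveal one hidden direction per evaluation are the basis of the lower bounds in [4]. The following variant stays bounded at its nearly stationary points, however long it is, so it does not blur the layers.

Let $v_1,\dots,v_T$ be coordinate unit vectors of $\mathbb R^D$, and let $y=(y_1,\dots,y_T)\in(\mathbb R^D)^T$. Put $B(z)=\sqrt{1+\|z\|^2}-1$, $\gamma_0=1$, and, for $1\le k\le T$,

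$$\gamma_k=\chi\Big(\tfrac43\big(1-4\|y_k-v_k\|^2\big)\Big),\qquad E_k=1+B(y_k)-B(y_k-v_k),\qquad\chi_k=\chi(s-k+1).$$

The gate $\gamma_k$ equals $1$ when $\|y_k-v_k\|\le1/4$ and $0$ when $\|y_k-v_k\|\ge1/2$. Since $B$ is 1-Lipschitz, $E_k\in[0,2]$. Define

$$P(s,y)=\sum_{k=1}^T\big[B(y_k)+\chi_k\,(1-\gamma_{k-1}E_k)\big].$$

**Lemma 4.2** *We have $P\ge0$, $P(0,0)=0$, and $|\partial_sP|\le c_1$. For each $j\ge2$, $\|\nabla^jP\|$ is bounded independently of $T$ and $D$. If $\|\nabla_yP(s,y)\|\le1/5$, then*

$$P(s,y)\le2\qquad\text{and}\qquad\|y_k-v_k\|\le1/4\ \text{ for }1\le k\le\min\{s,T\}.$$

*Proof* The $k$th summand is a convex combination of $B(y_k)$, $1+B(y_k)$, and $B(y_k-v_k)$. It is nonnegative and vanishes at the origin. At any point, at most one summand has nonzero derivatives involving $s$. This bounds those derivatives and gives $|\partial_sP|\le c_1$.

For $j\ge2$, the $j$th derivative in $y$ along $d$ is at most a constant times $\sum_k(\|d_{k-1}\|+\|d_k\|)^j$, with $d_0=0$. This is $O(\|d\|^j)$, uniformly in $T$ and $D$.

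For the last statement, note that $\nabla B(z)=z/\sqrt{1+\|z\|^2}$. Hence

$$\|\nabla B(z)\|\le1/5\quad\Rightarrow\quad\|z\|\le1/4\ \text{ and }\ B(z)\le\|\nabla B(z)\|^2.\tag{7}$$

We distinguish three kinds of index.

- Let $k\le s$, and assume inductively that $\gamma_{k-1}=1$. The summand is $B(y_k-v_k)$, and
$$\nabla_{y_k}P=\nabla B(y_k-v_k)+\chi_{k+1}E_{k+1}(-\nabla\gamma_k),$$
where the last term is absent if $k=T$. Both terms are nonnegative multiples of $y_k-v_k$. By (7), $\|y_k-v_k\|\le1/4$, so $\gamma_k=1$, and the summand is at most $\|\nabla_{y_k}P\|^2$.

- Let $k\ge s+1$. The summand is $B(y_k)$ and $\nabla_{y_k}P=\nabla B(y_k)$. Again the summand is at most $\|\nabla_{y_k}P\|^2$.

- At most one index satisfies $s<k<s+1$. For it, $\gamma_{k-1}=1$ and $\chi_{k+1}=0$. The summand is the convex function $G(y_k)=(1-\chi_k)B(y_k)+\chi_kB(y_k-v_k)$, whose gradient is $\nabla_{y_k}P$. Convexity gives $G(y_k)\le G(0)+\|y_k\|/5$. Since $G(0)\le1$ and $\|y_k\|\le G(y_k)+2$, we get $G(y_k)\le7/4$.

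Summing, $P\le1/25+7/4<2$. □

### 4.3 The lower bound

Let $\epsilon^{(p+1)/p}\le\delta\le\delta_p$, where $\delta_p>0$ is sufficiently small and depends only on $p$. In particular, $\epsilon\le\sqrt\delta$. Fix an absolute constant $K$ such that

$$(4+20c_1)/K<c_0,\qquad 2/K^2+5c_1^2/K\le1/5.\tag{8}$$

Set

$$h=16000\,\delta,\qquad\ell=K\sqrt h,\qquad\alpha=K^2\epsilon/\sqrt h,\qquad\beta=(20\epsilon)^{1/p}.$$

Let $N$ be the largest even integer with $h(N+1)\le1$, and put

$$T=\lfloor(N-1)/(\alpha\beta)\rfloor,\qquad D=10T^2.$$

For small $\delta_p$, we have $\ell\le1/2$, $\beta\le1$, $\sqrt h\le1/8$, and

$$T\ge c\,\epsilon^{-(p+1)/p}\delta^{-1/2}\tag{9}$$

with an absolute constant $c>0$.

For $x=(\xi,w,s,y)\in\mathbb R^{3+TD}$, define

$$Q(x)=1+\xi^2+(\xi-\alpha w)^2+h\,H(\alpha w,\alpha s)+\beta^{p+1}P(s/\beta,y/\beta).$$

The objectives are

$$f_1=\tfrac12\varphi_1^2,\qquad f_2=\tfrac12\varphi_2^2,\qquad\text{where}\quad\varphi_1=\sqrt Q+2\xi,\quad\varphi_2=\sqrt Q-2\xi.\tag{10}$$

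The variable $\xi$ gives the position along the front and $s$ is the clock. The layers depend on $\xi$ only through the auxiliary variable $w$, which keeps the higher derivatives bounded.

**Lemma 4.3** *The functions (10) satisfy Assumption 2.1 with $f_1^*=f_2^*=0$, $\mu=1/2$, and a constant $\kappa=\kappa_p$ depending only on $p$.*

*Proof* Let $2\le j\le p+1$. The $j$th derivative of the fourth term of $Q$ is $O(h(\alpha/\ell)^j)=O(h(\epsilon/h)^j)$, and

$$h(\epsilon/h)^j\le\max\{h,\ \epsilon^{p+1}/h^p\}\le1.$$

The $j$th derivative of the fifth term is $O(\beta^{p+1-j})$. Since also $\alpha\le K^2$, we have $\|\nabla^jQ\|=O(1)$. A nonnegative function with bounded Hessian satisfies $\|\nabla Q\|=O(\sqrt Q)$, so $\nabla\sqrt Q$ is bounded.

By the chain rule, $\nabla^j\sqrt Q$ is a linear combination of products of $Q^{1/2-l}$ with $l\ge1$ derivatives of $Q$. If all these derivatives have order one, then $l=j$ and the product is $O(Q^{(1-j)/2})$. Otherwise it is $O(Q^{-l/2})$. As $Q\ge1$, both are $O(Q^{-1/2})$. Since

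$$f_i=Q/2+2\xi^2\pm2\xi\sqrt Q\qquad\text{and}\qquad|\xi|\le\sqrt Q,$$

it follows that $\|\nabla^jf_i\|=O(1)$.

Next, $|\partial_\xi\sqrt Q|=|\xi+(\xi-\alpha w)|/\sqrt Q\le\sqrt2$. Therefore

$$\partial_\xi\varphi_1\ge1/2,\qquad\partial_\xi\varphi_2\le-1/2.\tag{11}$$

Each $\varphi_i$ thus has a zero, so $f_i^*=0$, and $\|\nabla f_i\|^2\ge\varphi_i^2/4=f_i/2$. Finally, $f_i(0)=Q(0)/2\le1$. □

Call a point *central* if $|\xi|\le1/4$. At central critical points, the number of remaining layers can be read from the quantity

$$Y(x)=\frac{Q(x)-1-\xi^2}{h}=\frac{f_1(x)+f_2(x)-1-5\xi^2}{h}.\tag{12}$$

**Lemma 4.4** *Let $x$ be central, with $\omega(x)\le\epsilon$.*

1. *$Y(x)$ is within $1/5$ of an integer $I(x)$.*
2. *If $s<\beta T$, then $I(x)$ is odd when $\xi\ge1/8$ and even when $\xi\le-1/8$.*
3. *If $s\ge\beta T$, then $\|y_T/\beta-v_T\|\le1/4$.*

*Proof* Write $\nabla'$ for the gradient in $(w,s,y)$. At a central point, $\varphi_i\ge\sqrt Q/2$. Since $\nabla'f_i=\varphi_i\nabla'Q/(2\sqrt Q)$, we obtain $\|\nabla'Q\|\le4\epsilon$. We examine its three components, recalling that $\beta^p=20\epsilon$.

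The $y$ component gives $\|\nabla_yP\|\le1/5$ at $(s/\beta,y/\beta)$. Lemma 4.2 then proves the third statement. It also bounds the last term of $Q$ by $2\beta^{p+1}\le800\delta=h/20$.

The $s$ component gives $h\alpha|\partial_tH|\le(4+20c_1)\epsilon$. Since $h\alpha=K\epsilon\ell$, condition (8) implies $|\partial_tH|<c_0/\ell$ at $(\alpha w,\alpha s)$.

The $w$ component and (8) give

$$|\xi-\alpha w|\le2\epsilon/\alpha+5c_1^2h/\ell\le\sqrt h/5.$$

By Lemma 4.1, $Y(x)$ is within $1/10+1/25+1/20<1/5$ of the integer $I$ associated with $(\alpha w,\alpha s)$.

If $s<\beta T$, then $\alpha s\le N-1$. Moreover, $|\xi-\alpha w|\le1/40$, so $\pm\xi\ge1/8$ implies $\pm\alpha w\ge1/10$. The second statement now follows from Lemma 4.1. □

**Lemma 4.5** *Every $(\epsilon,\delta)$-front of (10) contains a central point with $s\ge\beta T$.*

*Proof* We first show that $\varphi_i\ge-2\epsilon$ at every $\epsilon$-critical point. If $\varphi_1<0$, then $\varphi_2=2\sqrt Q-\varphi_1>2$. By (11), $\partial_\xi f_1\le-|\varphi_1|/2$ and $\partial_\xi f_2\le-1$. Since $\omega\le\epsilon<1$, this forces $|\varphi_1|\le2\epsilon$. The argument for $\varphi_2$ is symmetric.

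Consequently, $|\varphi_i-\sqrt{2f_i}|\le4\epsilon$ on the list. Between consecutive entries, $\varphi_i$ changes by at most $\sqrt{2\delta}+8\epsilon$. For small $\delta_p$, the coordinate $\xi=(\varphi_1-\varphi_2)/4$ therefore changes by at most $1/8$.

At the first entry, $2\xi=\varphi_1-\sqrt Q\le\sqrt{2\delta}-1$, so $\xi<-1/4$. Similarly, $\xi>1/4$ at the last entry. The list thus contains a run of consecutive central entries that starts with $\xi\le-1/8$ and ends with $\xi\ge1/8$.

Along this run $\varphi_i\ge1/2$. Between consecutive entries, $\varphi_i$ then changes by at most $2\delta$, and $\xi$ by at most $\delta$. By (12), $Y$ changes by at most $5\delta/h<1/2$. The integer $I$ of Lemma 4.4 is therefore constant along the run. If all its entries had $s<\beta T$, this integer would be both even and odd. □

It remains to show that such a point cannot be found quickly.

**Theorem 4.1** *For every $p\ge1$ there are positive constants $\kappa_p$, $\delta_p$, and $c$ with the following property. Let $\epsilon^{(p+1)/p}\le\delta\le\delta_p$. There are an integer*

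$$T\ge c\,\epsilon^{-(p+1)/p}\delta^{-1/2}$$

*and a finite family of $C^\infty$ problems in dimension $3+10T^3$, satisfying Assumption 2.1 with $\kappa=\kappa_p$ and $\mu=1/2$, such that every randomized algorithm making fewer than $T$ evaluations returns an $(\epsilon,\delta)$-front with probability at most $1/10$ on some member of the family. This holds even if evaluations return derivatives of all orders and the output contains points that were never evaluated.*

*Proof* Use the problems (10), which have the stated properties by (9) and Lemma 4.3. Draw $v_1,\dots,v_T$ independently and uniformly from the $D$ coordinate vectors, and fix the random choices of the algorithm.

The closed balls of radius $1/2$ around the coordinate vectors are disjoint. Hence a vector chosen independently of $v_k$ lies within $1/2$ of $v_k$ with probability at most $1/D$.

Let $F^{(j)}$ be obtained from $F$ by replacing $\gamma_k$ with zero for all $k\ge j$. It depends only on $v_1,\dots,v_j$. It coincides with $F$ near any point satisfying

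$$\|y_k/\beta-v_k\|>1/2\qquad\text{for all }k\ge j.\tag{13}$$

Consider the auxiliary run in which the $j$th evaluation is answered using $F^{(j)}$. Its $j$th query depends only on $v_1,\dots,v_{j-1}$, and so violates (13) with probability at most $T/D$. Outside an event of probability at most $T(T-1)/D$, the auxiliary run and the true run therefore coincide.

The output of the auxiliary run is independent of $v_T$. Select its first central entry with $s\ge\beta T$, if there is one. This selection does not involve $v_T$. If the output is an $(\epsilon,\delta)$-front of $F$, then the entry exists by Lemma 4.5, and it satisfies $\|y_T/\beta-v_T\|\le1/4$ by Lemma 4.4. This has probability at most $1/D$.

The true run thus succeeds with probability at most $(T(T-1)+1)/D\le1/10$. Averaging over the random choices of the algorithm gives a member of the family with the stated property. □

**Remark 4.1** Consider the points $(\xi,\xi/\alpha,0,0)$ with $\varphi_1,\varphi_2\ge0$. They form a segment that joins a minimizer of $f_1$ to a minimizer of $f_2$ and does not depend on the hidden vectors. Unless $0<b(\xi)<\ell$, such a point has $\nabla'Q=0$ and is exactly Pareto critical, by (11). The exceptional values of $\xi$ form one interval of length $O(\sqrt\delta)$. Theorem 4.1 therefore holds even if the algorithm is given all these critical points at the start.

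## 5 Conclusions

Under Assumption 2.1, with $\kappa\ge\kappa_p$ and $\mu\le1/2$, the dimension-free evaluation complexity of computing an $(\epsilon,\delta)$-front is $\Theta(\epsilon^{-(p+1)/p}\delta^{-1/2})$ whenever $\delta\le\delta_p$ and $\epsilon^{(p+1)/p}\le\delta^{3/2}$. Randomization and derivatives of order above $p$ do not improve this order.

The result limits any extension of the theory of MOTR from linked sequences to whole lists. The problems of Sect. 4 are bounded below and have bounded Hessians, as required in [12]. Take $\epsilon=\delta$ and $p=1$. Under those assumptions, no method can guarantee in every dimension that, after $k$ evaluations, the criticality measure, the gaps, and the distances to the individual minima are all $o(k^{-2/5})$. With Lipschitz Hessians, the corresponding limit is $k^{-1/2}$. Algorithm 1 attains both rates under Assumption 2.1. We do not claim that MOTR itself does.

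Two cases remain open. For $\epsilon^{(p+1)/p}>\delta^{3/2}$, the term $\delta^{-2}$ dominates the upper bound and we have no matching lower bound. For three or more objectives, Theorem 4.1 still applies by repeating an objective, but small gaps in each coordinate no longer exclude holes in the front. The cost of excluding such holes is not determined here.

## References

1. Bergou, E., Diouane, Y., Kungurtsev, V.: Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979 (2020)
2. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. **163**, 359–368 (2017)
3. Calderón, L., Diniz-Ehrhardt, M.A., Martínez, J.M.: On high-order model regularization for multiobjective optimization. Optim. Methods Softw. **37**, 175–191 (2022)
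4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Cristofari, A., De Santis, M., Lucidi, S., Liuzzi, G.: Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929 (2025)
6. Custódio, A.L., Diouane, Y., Garmanjani, R., Riccietti, E.: Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. J. Optim. Theory Appl. **188**, 73–93 (2021)
7. Eichfelder, G.: An adaptive scalarization method in multiobjective optimization. SIAM J. Optim. **19**, 1694–1718 (2009)
8. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)
9. Fliege, J., Vaz, A.I.F., Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. **34**, 949–959 (2019)
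10. Jiang, L., Huang, C., Chen, L.: SURF: steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619 (2026)
11. Lapucci, M., Mansueto, P., Pucci, D.: Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450 (2024)
12. Mohammadi, A., Custódio, A.L.: A trust-region approach for computing Pareto fronts in multiobjective optimization. Comput. Optim. Appl. **87**, 149–179 (2024)
13. Pascoletti, A., Serafini, P.: Scalarizing vector optimization problems. J. Optim. Theory Appl. **42**, 499–524 (1984)
14. Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. **3**, 864–878 (1963)
15. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)
16. Sampaio, P.R.: Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025)
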